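\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true]{hyperref}

\parskip \smallskipamount
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}

\begin{document}

\title{\Large \bf A short proof of the Laplace transform asymptotics
for longest success runs in Bernoulli trials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $L(n)$ be the length of the longest head run in $n$ independent tosses of a
coin with a fixed probability $p\in(0,1)$ of heads. Konstantopoulos, Liu and
Yang found the asymptotics of $\ln \E e^{\lambda L(n)}$ for each fixed real
$\lambda$; they fall into three regimes. We give a short proof from a single
counting lemma. It compares the Laplace transform, for either sign of $\lambda$,
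with a weighted geometric sum of ratio $pe^\lambda$, and the three regimes are
the three behaviors of that sum. The error in each regime comes out bounded.
The two large deviation principles of the same authors follow in a few more
lines.

\vspace*{2mm}
\noindent{\footnotesize {\em AMS 2010 subject classification.}
Primary 60F10, 44A10; secondary 60C05, 60G70}

\noindent{\footnotesize {\em Keywords and phrases.}
{\sc Longest run, Bernoulli trial, Laplace transform, moment generating
function, large deviation principle}}
\end{abstract}

\section{Introduction}
The chance of seeing a given number of successes in a row was already computed
by de Moivre, in the 1738 edition of his {\em Doctrine of Chances}. Two centuries
later Uspensky \cite[pp.\ 77--79]{Usp} obtained it as an alternating sum by
solving a difference equation; Malinovsky \cite{Mal} tells the story.

Throughout, $0<p<1$ is fixed, $q:=1-p$, and $X_1,X_2,\ldots$ are independent
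tosses, each equal to $1$ (heads) with probability $p$ and to $0$ (tails) with
probability $q$. Let $L(n)\in\{0,\ldots,n\}$ be the greatest number of
consecutive heads among $X_1,\ldots,X_n$, and call
\[
\ell(n):=\log_{1/p}n
\]
its nominal value. Erd\H{o}s and R\'enyi \cite{ER} proved that $L(n)/\ell(n)\to1$
almost surely. For finer information on the distribution see \cite{GSW,HK}.

Our purpose is to give a simple proof of the main theorem of Konstantopoulos,
Liu and Yang \cite[Theorem 1]{KLY}. We obtain it in the following sharper form.

\begin{theorem}\label{main}
Fix $\lambda\in\R$. The following hold as $n\to\infty$, with implied constants
depending only on $p$ and $\lambda$.\\
(i) Subcritical regime: if $\lambda<\ln(1/p)$, then
\[
\ln\E e^{\lambda L(n)}=\lambda\log_{1/p}n+O(1).
\]
(ii) Critical regime: if $\lambda=\ln(1/p)$, then
\[
\ln\E e^{\lambda L(n)}=2\lambda\log_{1/p}n+O(1).
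\]
(iii) Supercritical regime: if $\lambda>\ln(1/p)$, then
\[
\ln\E e^{\lambda L(n)}=(\lambda-\ln(1/p))\,n+O(1).
\]
\end{theorem}

The statement in \cite{KLY} is that each left-hand side is asymptotically
equivalent to the main term on the right. This follows at once (for $\lambda=0$
both are identically zero).

The proof in \cite{KLY} starts from the estimate
\[
(1-p^k)^{n-k+1}\le\P(L(n)<k)\le(1-qp^k)^{n-k+1},\qquad 1\le k\le n,
\]
which is derived from a correlation inequality and a recursion. It then cuts the
range of $L(n)$ into slices of width $\varepsilon\ell(n)$ or $\varepsilon n$ and
lets $\varepsilon\downarrow0$. This is done separately for negative, positive
subcritical, critical and supercritical $\lambda$. The Erd\H{o}s--R\'enyi law and
a lower-tail result of Mao, Wang and Wu \cite{MWW} are used along the way. The
later work of Liu and Yang \cite{LY} on two-state Markov chains is also based on
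a global estimate for the distribution function.

We need none of these tools. We work with the point probabilities and use, apart
from the union bound, just one inequality:
\begin{equation}\label{key}
\P(L(n)=k)\ \ge\ q^2(n-k+1)p^k\ \P(L(n)<k),\qquad 1\le k\le n.
\end{equation}
It is useful on both sides of the nominal value. Above it, $\P(L(n)<k)$ soon
exceeds $1/2$, so \eqref{key} says that the union bound is sharp up to a
constant. Below it, the factor $q^2(n-k+1)p^k$ soon becomes large, so \eqref{key}
says that each term of $\sum_k e^{\lambda k}\,\P(L(n)=k)$ is at least twice the
preceding one. Neither observation depends on the regime or on the sign of
$\lambda$.

\begin{remark}[Origins of the inequality]
We prove \eqref{key} by counting outcomes in which the longest run is unique.
The analogue for i.i.d.\ integer variables $Y_1,\ldots,Y_n$ is familiar: their
maximum is unique and equal to $k$ with probability
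$n\,\P(Y_1=k)\,\P(Y_1<k)^{n-1}$. Uniqueness of such maxima is studied in
\cite{BO,ESS}. Separating a run from the earlier tosses by a tail is the device
behind Uspensky's equation, and the proof of \cite[Lemma 2]{KLY} combines it with
the same monotonicity that we use. For $k\ge n/2$, the summation over disjoint
positions of the run appears in \cite[Section 3]{Mal}, where it is credited to
Segev. Our contribution is to observe that, with a tail at both ends of the run,
the resulting inequality and the union bound give all of Theorem \ref{main}.
\end{remark}

The same estimates yield the two large deviation principles (LDPs) of
\cite[Corollaries 1 and 2]{KLY} without the G\"artner--Ellis theorem. Recall that
real random variables $Z_n$ obey an LDP with speed $b_n$ and rate function $I$ if
\[
\varliminf_{n\to\infty}\frac{\ln\P(Z_n\in O)}{b_n}\ge-\inf_O I,
\qquad
\varlimsup_{n\to\infty}\frac{\ln\P(Z_n\in F)}{b_n}\le-\inf_F I,
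\]
for all open $O\subset\R$ and closed $F\subset\R$.

\begin{corollary}[LDP near the nominal value]\label{near}
The variables $L(n)/\ell(n)$ obey an LDP with speed $\ell(n)$ and rate function
$\Lambda^*(x)=(x-1)\ln(1/p)$ for $x\ge1$, and $\Lambda^*(x)=+\infty$ otherwise.
\end{corollary}

\begin{corollary}[LDP away from the nominal value]\label{far}
The variables $L(n)/n$ obey an LDP with speed $n$ and rate function
$\widetilde\Lambda^*(x)=x\ln(1/p)$ for $0\le x\le1$, and
$\widetilde\Lambda^*(x)=+\infty$ otherwise.
\end{corollary}

Section \ref{LTA} contains the whole proof of Theorem \ref{main}, and Section
\ref{LDP} the proofs of the corollaries. From now on we write $L$ for $L(n)$ and
$\ell$ for $\ell(n)$. The notation $f\asymp g$ means that, for large $n$, the
ratio $f/g$ lies between two positive constants depending only on $p$ and
$\lambda$.

\section{Laplace transform asymptotics}\label{LTA}
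We begin with the counting lemma. From it we get a lower and an upper bound for
$\E e^{\lambda L}$, and only in the last step do we distinguish the regimes.

\begin{lemma}\label{count}
For $1\le k\le n$, put $a_k:=(n-k+1)p^k$. Then
\[
q^2a_k\,\P(L<k)\ \le\ \P(L=k)\ \le\ \P(L\ge k)\ \le\ a_k .
\]
\end{lemma}

\begin{proof}
Call a set of $k$ consecutive positions in $\{1,\ldots,n\}$ a {\em block}. There
are $n-k+1$ blocks, and each is all heads with probability $p^k$. This gives the
last inequality, and the middle one is obvious.

For a block $J$, let $A_J$ be the event that $J$ is all heads and its neighboring
positions in $\{1,\ldots,n\}$ (at most two) are tails. Let $B_J$ be the event that
no block disjoint from $J$ and from these neighbors is all heads. The two events
involve different tosses, and $B_J\supset\{L<k\}$, so
\[
\P(A_J\cap B_J)\ge q^2p^k\,\P(L<k).
\]
On $A_J\cap B_J$ the only all-heads block is $J$, because any other block that
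meets $J$ contains a neighbor of $J$. Hence the events $A_J\cap B_J$ are pairwise
disjoint and each implies $L=k$. Sum over $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Put $t_k:=e^{\lambda k}\,\P(L=k)$, so that $\E e^{\lambda L}=t_0+\cdots+t_n$. With
$r:=pe^\lambda$, let
\[
S(m):=\sum_{k=m}^n e^{\lambda k}a_k=\sum_{k=m}^n(n-k+1)\,r^k .
\]
The two integers
\[
u:=\big\lceil\log_{1/p}(2n)\big\rceil,\qquad
v:=\big\lfloor\log_{1/p}(e^\lambda q^2n/4)\big\rfloor
\]
are both $\ell+O(1)$. We take $n$ so large that they lie in $[1,n/2]$.

\noindent{\em Lower bound.} For $u\le k\le n$ we have $a_k\le np^u\le1/2$. The
lemma gives first $\P(L<k)\ge1/2$, and then
\begin{equation}\label{local}
\P(L=k)\ge\tfrac12q^2a_k,\qquad u\le k\le n.
\end{equation}
Therefore $\E e^{\lambda L}\ge\frac12q^2S(u)$.

\noindent{\em Upper bound.} For $1\le k\le v$ we have
$a_k\ge np^v/2\ge2/(e^\lambda q^2)$. Since $\P(L<k)\ge\P(L=k-1)$, the lemma gives
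\[
t_k\ge e^\lambda q^2a_k\,t_{k-1}\ge2t_{k-1}.
\]
Hence $t_0+\cdots+t_{v-1}\le t_v$, and
$\E e^{\lambda L}\le2(t_v+\cdots+t_n)\le2S(v)$.

\noindent{\em The three regimes.} It remains to find the order of $S(m)$ for
$m\in\{u,v\}$.
\begin{itemize}
\item[(i)] If $r<1$, then $nr^m/2\le S(m)\le nr^m/(1-r)$, so
$S(m)\asymp nr^{\ell}=e^{\lambda\ell}$.
\item[(ii)] If $r=1$, then
$S(m)=1+2+\cdots+(n-m+1)\asymp n^2=e^{2\lambda\ell}$.
\item[(iii)] If $r>1$, then
$S(m)=r^n\sum_{j=0}^{n-m}(j+1)r^{-j}\asymp r^n=e^{(\lambda-\ln(1/p))n}$.
\end{itemize}
Taking logarithms proves the theorem.
\end{proof}

\section{Large deviations principles}\label{LDP}
Both lower bounds come from a single value of $k$ in \eqref{local}; note that $u$
does not depend on $\lambda$. For the upper bounds we use
\begin{equation}\label{tail}
\P(L\ge s)\le np^s,\qquad s\ge0.
\end{equation}
This follows from Lemma \ref{count} with $k=\lceil s\rceil$ when $0<s\le n$, and
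is trivial otherwise.

\begin{proof}[Proof of Corollary \ref{near}]
Let $O$ be open, let $x\in O$ with $x\ge1$, and put
$k:=\max\{u,\lceil x\ell\rceil\}$. Then $k/\ell\to x$. For large $n$ we have
$k/\ell\in O$ and $k\le n/2$, so \eqref{local} gives
\[
\P(L/\ell\in O)\ge\tfrac14q^2np^k=e^{-(\Lambda^*(x)+o(1))\ell}.
\]
This proves the lower bound.

Let $F$ be closed. If $1\in F$, the upper bound is trivial. Otherwise there is
$y<1$ with $F\cap(-\infty,1]\subset(-\infty,y]$. For every fixed $\lambda<0$,
Markov's inequality and Theorem \ref{main}(i) give
\[
\P(L\le y\ell)\le e^{-\lambda y\ell}\,\E e^{\lambda L}
\asymp e^{\lambda(1-y)\ell}.
\]
As $\lambda<0$ is arbitrary, $\ell^{-1}\ln\P(L\le y\ell)\to-\infty$. The rest of
$F$ is either empty or has a least point $x>1$. In the latter case
$\Lambda^*(x)=\inf_F\Lambda^*$, and $\P(L\ge x\ell)\le e^{-\Lambda^*(x)\ell}$ by
\eqref{tail}. Adding the two contributions proves the upper bound.
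\end{proof}

\begin{proof}[Proof of Corollary \ref{far}]
Let $O$ be open, let $x\in O\cap[0,1]$, and put $k:=\max\{u,\lceil xn\rceil\}$.
Then $k/n\to x$. For large $n$ we have $k/n\in O$ and $k\le n$, so \eqref{local}
gives
\[
\P(L/n\in O)\ge\tfrac12q^2p^k=e^{-(\widetilde\Lambda^*(x)+o(1))n}.
\]
Let $F$ be closed. If $F\cap[0,1]$ is empty, then $\P(L/n\in F)=0$. Otherwise let
$x$ be its least point. Then $\widetilde\Lambda^*(x)=\inf_F\widetilde\Lambda^*$,
and $\P(L/n\in F)\le ne^{-\widetilde\Lambda^*(x)n}$ by \eqref{tail}.
\end{proof}

\end{document}
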